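# Training with a Stable Linear Synthetic Gradient Is Backpropagation on Different Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Gradients (SGs) let part of a neural network learn without waiting for the rest. Their convergence theory has relied on the SG module approximating the true gradient, which the linear modules used in practice generally cannot do. In this paper we remove that requirement. We consider one linear, label-conditioned module placed after a linear layer, trained by SGD with bounded feedback delay and a step size that is small relative to its inputs. We prove that, whatever network lies above the module, each run is reproduced exactly by undelayed backpropagation on another sequence of unit inputs. The scale of the new initialisation is controlled by the learning rates, the original weights, and the size and total error of a linear probe for the labels. Worst-case guarantees for backpropagation on linearly readable labels therefore transfer to SGs.

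Assuming that a linear or linearised first block can fit the labels, we also prove loss bounds with no constraint on the ratio of learning rates. They cover a class of centred, norm-bounded residual ReLU networks with a bootstrapped module after every block, and wide, nearly linearised networks with smooth convex losses. Finally, for suitable losses and capped activations, delay has an additive cost for SGs where it has a multiplicative cost for stale gradients.

## 1. Introduction

A network trained by backpropagation cannot update a layer until everything above that layer has run forwards and backwards. Decoupled Neural Interfaces (DNIs; Jaderberg et al., 2017) avoid this wait. A small module predicts the gradient, the layer uses the prediction at once, and the module is corrected when its target arrives. A linear function of the activations and the label is often enough.

It has been unclear why. Czarnecki et al. (2017) proved convergence for linear and deep linear regression, where a linear module can represent the gradient, and for modules whose error stays small relative to the gradient. They showed that inaccurate modules can create new critical points, and left the non-linear case open. Zhang et al. (2026) identify statistical advantages of SGs, but study estimation error, with oracle, uniformly accurate or tabular predictors. Other guarantees concern different algorithms, based on stale gradients (Huo et al., 2018), local losses (Belilovsky et al., 2020), or debiasing with exact gradients (Ciosek et al., 2025). We know of no earlier convergence guarantee for a linear module that is unable to approximate its target.

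We address four questions.

**When does an inaccurate module create new critical points?** Section 3 shows that it creates none when the loss is convex in the activations and a linear probe can read one-hot labels from the layer below.

**Can the learning dynamics be characterised when the upper network is arbitrary?** Section 4 gives our main result: with one module and a stable step size, the upper network experiences exactly a run of backpropagation on other inputs.

**Do non-linear networks converge when modules bootstrap from one another?** Sections 4 and 5 prove loss bounds under conditions on the architecture and the labels, with no assumption on the accuracy of the modules.

**Is predicting a gradient better than using a stale one?** Section 6 proves an unbounded worst-case advantage when activations are capped.

## 2. DNI using linear Synthetic Gradients

### Assumptions and notation

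Training takes one sample at each step $0\le t<T$, where $T$ may be infinite. The lower network ends in a linear layer,
$$h_t=W_tx_t\in\mathbb R^m,\qquad \|x_t\|\le1 .$$
The features $x_t$ are arbitrary, and may come from deep layers that are themselves being trained. Labels $y_t\in\mathbb R^c$ satisfy $\|y_t\|\le 1$.

The *upper network* receives $(h_t,y_t)$, incurs a loss $\ell_t$, returns a gradient $g_t$ with respect to $h_t$, and updates itself by any rule. We fix any random seed it uses, so its behaviour is determined by the pairs it has received.

The module and the layer follow
$$s_t=\Theta_t\psi_t,\qquad \psi_t=(h_t,y_t,1),\qquad W_{t+1}=W_t-\eta\, s_tx_t^\top .$$
Thus $s_t$ has the usual form $Ah+By+C$. The module starts at zero. Whenever a target arrives, it takes an SGD step on the squared error of the prediction it made:
$$\Theta_t=\nu\sum_{j\in\mathcal A_t}(g_j-s_j)\psi_j^\top .$$
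Here $\mathcal A_t\subseteq\{0,\dots,t-1\}$ is the set of targets that have arrived. We assume only that it contains every $j<t-\tau$, and write $\kappa=2\tau+1$. The case $\tau=0$ has no delay.

A step is *stable* if
$$\kappa\nu\|\psi_t\|^2\le1, \tag{1}$$
and a run is stable if all its steps are. This is a step-size condition and says nothing about accuracy. Our convergence results derive it from the choice of learning rates.

We say labels are *linearly readable* if $y_t=Vx_t$ for a fixed matrix $V$. More generally, $\Gamma$ denotes any number such that, for some $V$,
$$\|W_0\|^2+\|V\|^2+\sum_{t<T}\|y_t-Vx_t\|^2\le\Gamma . \tag{2}$$
Matrix norms are spectral unless marked $F$, matrix inner products are Frobenius, and $\preceq$ is the positive semidefinite order.

### What the module gets right

Individual errors $e_t=g_t-s_t$ may be large. What training controls is their accumulated correlation with the module's inputs,
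$$E_t=\sum_{j<t}e_j\psi_j^\top .$$

**Lemma 1.** *If all steps before $t$ are stable, then for arbitrary targets*
$$\sum_{j<t}s_js_j^\top+\nu E_tE_t^\top\preceq\sum_{j<t}g_jg_j^\top .$$

*Proof.* Call a pair $i,j<t$ open if $i\notin\mathcal A_j$ and $j\notin\mathcal A_i$. This relation is symmetric and implies $|i-j|\le\tau$, so each index has at most $\kappa$ open partners, including itself. Since $s_j=\nu\sum_{i\in\mathcal A_j}\langle\psi_i,\psi_j\rangle e_i$,
$$\nu E_tE_t^\top=\sum_{j<t}(s_je_j^\top+e_js_j^\top)+\nu\sum_{(i,j)\text{ open}}\langle\psi_i,\psi_j\rangle e_ie_j^\top .$$
By (1), the quadratic form of the last term at a vector $q$ is at most
$$\frac1{2\kappa}\sum_{(i,j)\text{ open}}\big(\langle q,e_i\rangle^2+\langle q,e_j\rangle^2\big)\le\sum_{j<t}\langle q,e_j\rangle^2 .$$
Finally, $se^\top+es^\top+ee^\top=gg^\top-ss^\top$. ∎

For $\tau=0$ this is the classical energy bound for the LMS filter (Hassibi et al., 1996). That online regression decorrelates residuals from features is also central to Angelopoulos et al. (2025).

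Our observation is that $h$ and $y$ are exactly the features that matter. The loss sees a sample only through $(h,y)$, so a best activation can be chosen to depend on the class alone. With one-hot labels it is $\mu y$ for a matrix $\mu$. The displacement $h-\mu y$ from the optimum is then linear in the module's inputs, however complicated the gradient is.

This resembles compatible function approximation (Sutton et al., 2000), which uses a feature for each trained parameter. Here $m+c$ features suffice for any size of lower network.

## 3. Critical points

The mechanism is easiest to see at rest. On a finite training set, a critical point of the SG system satisfies $\sum_i s_ix_i^\top=0$ and $\sum_i(g_i-s_i)\psi_i^\top=0$.

**Proposition 1.** *At a critical point where the labels are linearly readable, $\sum_i g_ih_i^\top=0$ and $\sum_i g_iy_i^\top=0$. If in addition the labels are one-hot and the loss $\ell(h,y)$ is convex and differentiable in $h$, then every $h_i$ is a global minimiser of $\ell(\cdot,y_i)$.*

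*Proof.* Multiplying the first condition by $W^\top$ and by $V^\top$ gives $\sum s_ih_i^\top=0$ and $\sum s_iy_i^\top=0$. The second condition lets us replace $s_i$ by $g_i$. For every $\mu$, convexity gives
$$\sum_i\big(\ell(h_i,y_i)-\ell(\mu y_i,y_i)\big)\le\sum_i\langle g_i,h_i-\mu y_i\rangle=0 .$$
Now take the infimum of the comparison loss over each column of $\mu$. ∎

The first conclusion says that we are at a true critical point of a linear layer whose inputs are $(h_i,y_i)$. We next show that a change of inputs accounts for the whole trajectory too.

## 4. Learning dynamics

### Exact simulation

**Theorem 1.** *Take any upper network, any features and any stable run satisfying (2). Let*
$$\eta'\ge2\eta,\qquad r^2\ge\frac{\eta'}{\eta}\,\Gamma+\frac1\nu .$$
*Let $W_0'$ be the first $m$ rows and $V'$ the last $c$ rows of the $(m+c)\times(m+c+1)$ matrix $r[\,I\;\,0\,]$. There are unit vectors $x_t'$ such that undelayed backpropagation,*
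$$W'_{t+1}=W'_t-\eta' g_tx_t'^\top,$$
*satisfies $W_t'x_t'=h_t$ and $V'x_t'=y_t$ for every $t<T$. In particular, the upper network has the same parameters, gradients and losses in both runs.*

*Proof idea.* A layer and a probe can produce a pair $(h,y)$ from an input in the unit ball precisely when the pair lies in an ellipsoid determined by their Gram matrix. Lemma 1 implies that the ellipsoid of the backpropagation run always contains that of the SG run. The full proof is in Supplementary Section B.

For linearly readable labels, $r$ does not depend on the length of the run. The errors of the module, and all its delays, are absorbed into a single enlargement of the initial weights.

Call a sequence of unit inputs *admissible* if each $V'x_t'$ is a valid label and is used as the label of $x'_t$.

**Corollary 1.** *Fix an upper network and a rate $\eta'$. Suppose that backpropagation, initialised as in Theorem 1, has total loss at most $M(r)$ on every admissible sequence of length at most $T$. Let $\Gamma\ge1$ satisfy (2).*

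1. *Every stable SG run with $\eta=\eta'/2$ has total loss at most $M\big(\sqrt{2\Gamma+1/\nu}\big)$.*
2. *Suppose also that, for $r\ge1$, backpropagation keeps the norm of the stacked matrix $[W_t';V']$ at most $Kr$ on these sequences. Then the SG run with $\eta=\eta'/(8\kappa K^2)$ and any $\nu\le1/(8\kappa K^2\Gamma)$ is stable, and has total loss at most $M\big(\sqrt{2/\nu}\big)$.*

The proof is in Section B. The corollary needs no knowledge of how the guarantee for backpropagation was obtained. Bounds that hold on every input sequence are known for the perceptron (Novikoff, 1962), linear regression (Cesa-Bianchi et al., 1996) and two-layer leaky ReLU networks (Brutzkus et al., 2018). Ghai et al. (2022) also transfer online guarantees through an equivalence of algorithms, in their case by reparametrising mirror descent.

Theorem 1 holds with the same proof if further features are appended to $\psi_t$. None of the coordinates of $(h,y)$ can be lost.

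**Proposition 2.** *Let $m\ge2$, and replace $\psi_t$ by a fixed finite-dimensional feature map $\Psi(h_t,y_t)$. Suppose that some coordinate of $(h,y)$ is not a linear combination of the coordinates of $\Psi$. Then there is a problem with a smooth loss, linearly readable labels and bounded delay whose infinite SG run is reproduced by no run of backpropagation with a constant positive rate, bounded inputs and linearly readable labels. This holds for all $\eta,\nu>0$.*

The proof is in Section B. It agrees with the experiments of Czarnecki et al. (2017), in which withholding either the label or the activations harmed training.

### Convergence

We now allow $N$ interfaces $h^1_t,\dots,h^N_t$ of dimensions $m_1,\dots,m_N$. Each has its own linear module, with rate $\nu$ and delay at most $\tau$. Let $D^k_t=\partial h^k_t/\partial h^{k-1}_t$. Only the top module receives a true gradient $g_t^N$. The others are trained on the bootstrapped targets
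$$g_t^{k-1}=(D_t^k)^\top s_t^k .$$

Let $\theta$ be any subset of the parameters below the first interface. It is updated by $\theta_{t+1}=\theta_t-\eta J_t^\top s_t^1$, where $J_t=\partial h^1_t/\partial\theta$.

Fix matrices $\mu^k$ and a reference point $\theta^*$, neither of which the algorithm knows, and put $u_t^k=h_t^k-\mu^ky_t$. All other parameters may change in any way that preserves the following conditions.

* **(A1) Loss.** $\langle g^N_t,u^N_t\rangle\ge\ell_t-\delta_t$ and $\|g_t^N\|^2\le\beta\ell_t$, where $\ell_t\ge0$ is the cost being counted and $\delta_t\ge0$.
* **(A2) Intermediate blocks.** For $k\ge2$, $D_t^ku_t^{k-1}=u_t^k$ and $\|D_t^k\|\le\lambda_k$, where $\lambda_k\ge1$.
* **(A3) First block.** $\|J_t\|\le1$, and the residuals $\xi_t=u^1_t-J_t(\theta_t-\theta^*)$ satisfy
$$\|\theta_0-\theta^*\|^2+\sum_{t<T}\big(\|\xi_t\|^2+2\eta\delta_t\big)\le\Delta .$$

Condition (A1) holds for smooth non-negative convex losses and for many non-convex ones. Condition (A2) is empty for a single module. For $\theta=W$ and linearly readable labels, the choice $\theta^*=\mu^1V$ gives $\xi_t=0$. Define
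$$\Lambda=\prod_{k\ge2}\lambda_k,\qquad P=\sum_k\big(m_k+\|\mu^k\|_F^2\big),\qquad H=\beta\Lambda^2P .$$

**Theorem 2.** *Assume (A1)–(A3), and let*
$$\eta\le\frac1{8\kappa\Lambda^2H},\qquad \nu\le\frac1{4\kappa(2\Lambda^2\Delta+P)} . \tag{3}$$
*Then every module is stable throughout, and for every finite $t\le T$,*
$$\frac{\|\theta_t-\theta^*\|^2}{\eta}+\sum_{j<t}\ell_j\le\frac\Delta\eta+\frac H\nu .$$

*Proof idea.* The accumulated component of the learning signal along $u^k$ passes through each module, up to a term controlled by Lemma 1. The full proof is in Section B.

With exact gradients the same calculation gives $\Delta/\eta$, so the modules add only the term $H/\nu$. Condition (3) permits them to learn arbitrarily more slowly than the network. Section A gives an example covered by the theorem in which the best linear module explains an arbitrarily small fraction of the gradient.

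## 5. Trained models

We apply Theorem 2 to two non-linear families.

### Fully decoupled residual networks

Let $v=\mathbf 1/\sqrt m$, and let $\Pi=I-vv^\top$ subtract the mean of the coordinates. Consider
$$h_t^1=W_tx_t,\qquad h_t^k=h_t^{k-1}+\mathcal R_t^k(\Pi h_t^{k-1})\quad(2\le k\le N),$$
with scalar output $f_t(h^N_t)$, labels $\pm1$ and the hinge loss.

The branches $\mathcal R^k_t$ and the head $f_t$ are bias-free ReLU or leaky ReLU networks of any width and depth. They may be trained by any rule that maintains two constraints:

* The product of the weight norms in each branch is at most $1/N$.
* The head satisfies $\|\nabla f_t\|\le1$ and $\langle\nabla f_t,v\rangle\ge\gamma>0$.

For example, $f_t(h)=\frac12\langle v,h\rangle+\mathcal R_t(\Pi h)$ qualifies with $\gamma=\frac12$ if the weight norms of $\mathcal R_t$ have product at most $\frac12$. Projected SGD maintains such norm constraints at any learning rate.

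**Corollary 2.** *Suppose $y_t=Vx_t$ for all $t$. Put $\mu=2v/\gamma$, $\Delta=\|W_0-\mu V\|_F^2$ and $P=N(m+4/\gamma^2)$. With a bootstrapped module at every interface and rates satisfying (3), at most $\Delta/\eta+9P/\nu$ steps of an infinite run have non-zero loss. At the largest permitted rates this is $O\big(\kappa P(\Delta+P)\big)$.*

*Proof.* Take every $\mu^k=\mu$. Homogeneity gives $D^k_th_t^{k-1}=h_t^k$, and $\Pi v=0$ gives $D_t^kv=v$. So (A2) holds with $\Lambda=(1+1/N)^{N-1}<3$.

Let $\ell_t$ be the indicator of $y_tf_t(h^N_t)<1$. If $\ell_t=0$, the gradient is zero. Otherwise $g_t^N=-y_t\nabla f_t$, and homogeneity gives
$$\langle g_t^N,u_t^N\rangle=\langle\nabla f_t,\mu\rangle-y_tf_t(h^N_t)\ge1 .$$
So (A1) holds with $\beta=1$ and $\delta_t=0$. Condition (A3) holds with $\theta=W$ and $\theta^*=\mu V$. ∎

The bound is polynomial in depth, allows any order of samples, and does not require weights to stay near their initial values. Fixed, linearly independent training features make every labelling readable, so it includes the memorisation of noise. The progress in this proof comes from the first layer. We show that useful credit reaches it through all the modules, but not that the other blocks help.

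### Wide lower networks

Now let $N=1$, and let $\theta$ contain all parameters of the lower network.

**Corollary 3.** *Let $T$ be finite. Let $\ell(\cdot,y)$ be convex and non-negative with a $(\beta/2)$-Lipschitz gradient, and suppose $\ell(\mu y,y)\le1/T$ for all labels. Suppose that the linearisation of the lower network at $\theta_0$, evaluated at some $\theta^*$, outputs $\mu y$ on every training point.*

*Put $\Delta=\|\theta_0-\theta^*\|^2+1+2\eta$, take rates satisfying (3), and put $\rho^2=\Delta+\eta H/\nu$. Suppose that within distance $\rho$ of $\theta^*$, the Jacobian at each training point has norm at most $1$ and Lipschitz constant at most $\rho^{-2}T^{-1/2}$. Then the average loss is at most $\rho^2/(\eta T)$.*

The proof is in Section B. These are the usual conditions of the tangent kernel regime. At fixed depth, with smooth activations and a linear last layer, the Lipschitz constant on a fixed ball tends to zero as width grows. A suitable $\theta^*$ lies at bounded distance if the limiting kernel is non-singular on the data (Lee et al., 2019; Liu et al., 2020). The bound on the Jacobian's norm is a choice of scale.

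For the softmax log loss we can take $\mu=\log(cT)I$. On fixed data and at sufficient width, the largest permitted rates then give average loss $O(\log^4T/T)$. Czarnecki et al. (2017) attributed difficulties with this loss to a gradient that linear modules cannot fit. That mismatch ceases to be an obstacle in this regime, where the lower network can fit the labels by regression.

## 6. SG and stale gradients

Another way to avoid waiting is to apply true gradients late. To compare the two methods, we add one local safeguard to the SG system. Before each forward pass, we project $W$ in Frobenius norm onto $\{W:\|Wx_t\|\le b\}$.

**Theorem 3.** *Let $N=1$ and $y_t=Vx_t$, and assume (A1) with $\delta_t=0$. Use the safeguard with $b\ge\|\mu\|$, and set $\eta=1/(2\beta)$ and $\nu=1/(\kappa(b^2+2))$. Then*
$$\sum_t\ell_t\le2\beta\|W_0-\mu V\|_F^2+\beta P(b^2+2)(2\tau+1) .$$
*In particular, take $\ell=\frac12(h-y)^2$, $y=\pm1$, $b=1$, $W_0=0$ and $\|V\|^2\le n$ for an integer $n$. The total loss is at most $4n+12(2\tau+1)$ on every sequence. On one such sequence, every method that keeps $W_t$ in the span of the stale gradients $\{g_jx_j^\top:j<t-\tau\}$ has total loss $n(\tau+1)/2$.*

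*Proof.* The upper bound is proved in Section B. The special case has $\mu=1$ and $\beta=P=2$.

The lower bound uses the standard repetition argument (Langford et al., 2009). Present $n$ orthonormal inputs with any labels, each for $\tau+1$ consecutive steps. Then $\|V\|^2=n$. Every available gradient is orthogonal to the current input, so $h_t=0$ and $\ell_t=\frac12$ at every step. ∎

The learning rate of the network is now independent of the delay. The module waits to learn what each label requires, and can then apply this at once to inputs it has never seen.

## 7. Conclusions

We have shown that linear synthetic gradients can work without approximating gradients. Firstly, a stable run with one label-conditioned module is exactly a run of backpropagation on other inputs, for any upper network, and this needs both the activations and the label. Secondly, under (A1)–(A3), bootstrapped modules add a single term to the loss bound of backpropagation, with no separation of time scales. Finally, with capped activations, they can tolerate delay better than stale gradients.

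These results have limits. Linear readability is stronger than linear separability. When it fails, our bounds grow with the error of the probe and do not give convergence to a noisy optimum. The simulated inputs are not independent samples, so Corollary 1 transfers only worst-case guarantees. Stacks of modules need some condition on the architecture, as Section A shows, and we do not know the weakest one.

# Supplementary Materials

## A. Additional examples

### A gradient that no linear module approximates

Let $m=2$, and let $\omega$ be the polar angle of $u=h-\mu y$. For an integer $n\ge3$, set
$$\ell=\tfrac12\|u\|^2(2+\sin n\omega).$$
Identifying the plane with $\mathbb C$, the gradient is
$$g=u\big(2+\sin n\omega+\tfrac{in}{2}\cos n\omega\big).$$
Hence $\langle g,u\rangle=2\ell$ and $\|g\|^2\le(18+n^2/2)\ell$. Condition (A1) holds, and Theorem 2 gives finite total loss for linearly readable labels.

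Suppose $\omega$ is uniform and independent of $(\|u\|,y)$. The difference $g-2u$ contains only the angular frequencies $1\pm n$, so it is uncorrelated with $(h,y,1)$. The best linear module is therefore $2u$. The fraction of $\mathbb E\|g\|^2$ it explains is
$$\frac{4}{9/2+n^2/8}=\frac{32}{36+n^2},$$
however close the activations are to the optimum.

### A second module can stop learning

Let $h^1\in\mathbb R$ and $h^2=(h^1,\sin\pi h^1)$. Use the loss $\frac12(f(h^2)-y)^2$, where
$$f(a,b)=a+\pi^{-1}\cos(\pi a)(b-\sin\pi a).$$
Since $f(h^2)=h^1$, the whole model is linear regression. Theorem 2 applies when there is a single module at $h^1$.

Now add a module at $h^2$. Take $y=1$, $x=(u,1)/\sqrt5$ and $W_0=\sqrt5\,(1,1)$, so that $h^1=1+u$. In each epoch, present $u=1$ and $u=-1$ four times each, and $u=2$ and $u=-2$ once each. Deliver targets at the end of the epoch.

At these points $g^2=(0,-u(-1)^u/\pi)$ and $\psi^2=(1+u,0,1,1)$. Both $\sum u(-1)^u$ and $\sum u^2(-1)^u$ vanish over an epoch. The upper module stays at zero, so the lower module does too, and the loss never decreases.

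## B. Proofs

### Proof of Theorem 1

Write $\phi_t=(h_t,y_t)$. For $w\in\mathbb R^m$, write $\bar w=(w,0)\in\mathbb R^{m+c}$.

We use one identity repeatedly. If $Zx=\phi$ and $\tilde Z=Z-\alpha\bar wx^\top$, then
$$\tilde Z\tilde Z^\top=ZZ^\top-\alpha(\bar w\phi^\top+\phi\bar w^\top)+\alpha^2\|x\|^2\bar w\bar w^\top . \tag{4}$$

**Step 1: make the probe exact.** Following Freund and Schapire (1999), we give each step a private input coordinate. Let $x_t^+=(x_t,\iota_t)$, where $\iota_t$ is the $t$-th standard basis vector. Form $Z_0$ by appending to $[W_0;V]$ the columns $(0,y_t-Vx_t)$ for $t<T$, and define
$$Z_{t+1}=Z_t-\eta\bar s_t(x_t^+)^\top .$$
If $T=\infty$, the columns are square-summable by (2).

The first block of $Z_t$ is $[W_t;V]$, and the private column of step $t$ is unchanged before that step. Therefore $Z_tx_t^+=\phi_t$. Put $G_t=Z_tZ_t^\top$. From (2), $\|x^+_t\|^2\le2$ and Cauchy–Schwarz,
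$$G_0\preceq\Gamma I,\qquad \phi_t\phi_t^\top\preceq2G_t . \tag{5}$$

**Step 2: compare Gram matrices.** Put $Z_t'=[W_t';V']$ and $G_t'=Z_t'Z_t'^\top$. Suppose that unit inputs with $Z_j'x_j'=\phi_j$ have been constructed for all $j<t$. Define the square matrix
$$F=\sum_{j<t}(\bar g_j-\bar s_j)\phi_j^\top .$$
Its first $m$ rows consist of columns of $E_t$, and its other rows are zero. Lemma 1 therefore gives
$$\sum_{j<t}(\bar g_j\bar g_j^\top-\bar s_j\bar s_j^\top)\succeq\nu FF^\top .$$

Apply (4) to both runs. We have $G_0'-(\eta'/\eta)G_0\succeq I/\nu$ and $\eta\eta'\|x_j^+\|^2\le\eta'^2$. Hence
$$
\begin{aligned}
G_t'-\frac{\eta'}{\eta}G_t
&\succeq\frac1\nu I-\eta'(F+F^\top)+\eta'^2\sum_{j<t}(\bar g_j\bar g_j^\top-\bar s_j\bar s_j^\top)\\
&\succeq\frac1\nu(I-\eta'\nu F)(I-\eta'\nu F)^\top\succeq0 .
\end{aligned}
$$
Together with (5), this yields
$$\phi_t\phi_t^\top\preceq\frac{2\eta}{\eta'}G_t'\preceq G_t' . \tag{6}$$
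Only the stability of steps before $t$ was used.

**Step 3: choose the next input.** By (6), $\phi_t$ is orthogonal to the kernel of $G_t'$. So $\phi_t=G_t'q$ for some $q$. The vector $z=Z_t'^\top q$ satisfies $Z_t'z=\phi_t$, and (6) gives
$$\|z\|^4=\langle q,\phi_t\rangle^2\le q^\top G_t'q=\|z\|^2 .$$
Thus $\|z\|\le1$.

The matrix $Z_t'$ has more columns than rows, so its kernel contains a unit vector $z_0$, which is orthogonal to $z$. Set
$$x_t'=z+\sqrt{1-\|z\|^2}\,z_0 .$$
This is a unit vector with $Z'_tx'_t=\phi_t$. The upper network has now received the same history in both runs, so it returns the same $g_t$. This completes the induction. ∎

### Proof of Corollary 1

Part 1 is Theorem 1 with $r^2=2\Gamma+1/\nu$.

For part 2, take $r^2=2/\nu$. Since $(\eta'/\eta)\Gamma=8\kappa K^2\Gamma\le1/\nu$, this value is allowed in Theorem 1. Also $K\ge1$, because $\|Z_0'\|=r$.

Suppose all steps before $t$ are stable. The construction above gives an admissible sequence for those steps, so $\|Z_t'\|\le Kr$. By (6),
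$$\|\phi_t\|^2\le\frac{K^2r^2}{4\kappa K^2}=\frac1{2\kappa\nu}.$$
Since $\kappa\nu\le1/8$, we get $\kappa\nu\|\psi_t\|^2\le\frac12+\frac18<1$. The run is stable by induction, and Theorem 1 gives the loss bound. ∎

### Proof of Proposition 2

There are distinct points $\phi_i=(h_i,y_i)$, $1\le i\le n$, and real numbers $\alpha_i$ with
$$\sum_i\alpha_i\Psi(\phi_i)=0,\qquad p:=\sum_i\alpha_i\phi_i\ne0 .$$
Otherwise $\Psi(\phi)\mapsto\phi$ would extend to a linear map, contrary to the hypothesis. As $m\ge2$, we can choose $w\in\mathbb R^m$ such that $\bar w$ and $p$ are linearly independent. Using bump functions, choose a smooth loss whose gradient at $\phi_i$ is $\alpha_iw$.

Put $b=\max_i\|\phi_i\|$, $x_i=\phi_i/b$ and $[W_0;V]=bI$. Present the points cyclically, and deliver targets at the end of each epoch. The module's update is then $\nu w\sum_i\alpha_i\Psi(\phi_i)^\top=0$. Neither the module nor the layer ever moves, so the pairs $\phi_i$ repeat forever.

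Suppose backpropagation reproduces these pairs with rate $\eta'>0$, inputs of norm at most $b'$, and an exact probe. Let $G'_t$ be the Gram matrix of its stacked weights and probe. Choose $q$ with
$$\langle q,\bar w\rangle=1,\qquad \langle q,p\rangle=\eta'b'^2\sum_i\alpha_i^2 .$$
By (4), $q^\top G_t'q$ decreases by at least $\eta'^2b'^2\sum_i\alpha_i^2>0$ in every epoch. This is impossible, because $G'_t\succeq0$. ∎

### Proof of Theorem 2

Suppose every module is stable before step $t$. Write
$$L=\sum_{j<t}\ell_j,\qquad \sigma_k=\sum_{j<t}\|s_j^k\|^2,\qquad d_j=\|\theta_j-\theta^*\|^2 ,$$
and let $E^k$ be the matrix $E_t$ of module $k$.

**Step 1: energy.** Take traces in Lemma 1. By (A1) and (A2),
$$\sigma_N+\nu\|E^N\|_F^2\le\beta L,\qquad \sigma_{k-1}+\nu\|E^{k-1}\|_F^2\le\lambda_k^2\sigma_k .$$
Since $\lambda_k\ge1$, downward induction gives
$$\sigma_1+\nu\sum_k\|E^k\|_F^2\le\beta\Lambda^2L . \tag{7}$$

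**Step 2: progress.** Let $U^k=[\,I\;\;{-\mu^k}\;\;0\,]$. Then $u_j^k=U^k\psi_j^k$ and $\sum_k\|U^k\|_F^2=P$. Consequently
$$\sum_{j<t}\langle g_j^k-s_j^k,u_j^k\rangle=\langle E^k,U^k\rangle .$$
By (A2), $\langle g_j^{k-1},u_j^{k-1}\rangle=\langle s_j^k,u_j^k\rangle$. Telescoping over $k$ and using (A1),
$$\sum_{j<t}\langle s_j^1,u_j^1\rangle\ge L-\sum_{j<t}\delta_j-\sum_k\langle E^k,U^k\rangle . \tag{8}$$

**Step 3: distance.** By (A3),
$$
\begin{aligned}
d_{j+1}&\le d_j-2\eta\langle s_j^1,u_j^1-\xi_j\rangle+\eta^2\|s_j^1\|^2\\
&\le d_j-2\eta\langle s_j^1,u_j^1\rangle+2\eta^2\|s_j^1\|^2+\|\xi_j\|^2 .
\end{aligned}
$$
Put $a=1/(\beta\Lambda^2)$. Condition (3) implies $2\eta\le a$. Young's inequality and (7) give
$$2\eta\sigma_1+2\sum_k\langle E^k,U^k\rangle\le a\Big(\sigma_1+\nu\sum_k\|E^k\|_F^2\Big)+\frac{P}{a\nu}\le L+\frac H\nu .$$
Summing the bounds on $d_{j+1}$ and inserting (8), we obtain
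$$d_t+\eta L\le d_0+\sum_{j<t}\big(\|\xi_j\|^2+2\eta\delta_j\big)+\frac{\eta H}{\nu}. \tag{9}$$
By (A3), this gives the claimed bound at time $t$.

**Step 4: stability.** If $t<T$, then (9) and (A3) give $d_t+\|\xi_t\|^2\le\Delta+\eta H/\nu$. Therefore
$$\|u_t^k\|^2\le\Lambda^2\|u_t^1\|^2\le2\Lambda^2\Big(\Delta+\frac{\eta H}\nu\Big),$$
and
$$\|\psi_t^k\|^2\le2\|u_t^k\|^2+2\|\mu^k\|_F^2+2\le(4\Lambda^2\Delta+2P)+\frac{4\Lambda^2\eta H}{\nu}.$$
By (3), each of the last two terms is at most $1/(2\kappa\nu)$. So step $t$ is stable for every module, and the theorem follows by induction. ∎

### Proof of Corollary 3

Convexity gives the first part of (A1) with $\delta_t=1/T$. Non-negativity and smoothness give $\|g_t\|^2\le\beta\ell_t$.

Suppose $\theta_j$ is within distance $\rho$ of $\theta^*$, as $\theta_0$ is. For the sample of step $j$,
$$\xi_j=\big[h(\theta_j)+J(\theta_j)(\theta^*-\theta_j)\big]-\big[h(\theta_0)+J(\theta_0)(\theta^*-\theta_0)\big].$$
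By Taylor's theorem, each bracket is within $\frac12T^{-1/2}$ of $h(\theta^*)$. Hence $\|\xi_j\|^2\le1/T$.

If all iterates before $t$ lie in this ball, then (A3) holds with horizon $t$, and Theorem 2 places $\theta_t$ in the ball too. By induction the theorem applies with horizon $T$, and the total loss is at most $\rho^2/\eta$. ∎

### Proof of the upper bound in Theorem 3

The safeguard gives $\|\psi_t\|^2\le b^2+2$, so every step is stable. The matrix $\theta^*=\mu V$ lies in each of the closed convex sets $\{W:\|Wx_t\|\le b\}$, so projection never increases the distance to it.

The derivation of (9) used the learning rates only through stability and $2\eta\le1/(\beta\Lambda^2)$. It therefore applies here with $\Lambda=1$, $\xi_t=0$ and $\delta_t=0$, giving
$$\sum_t\ell_t\le\frac{\|W_0-\mu V\|_F^2}{\eta}+\frac{\beta P}{\nu}.$$
Substituting the two rates completes the proof. ∎
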